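# One-Anchor Distance Models Need Doubly Exponentially Many Tuples in the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distance model describes how far a random tuple lies from a reference tuple, its anchor. Such models treat all attribute types alike. We determine what this uniformity costs in the worst case over metric attributes. Suppose that the data have covering dimension $d$, and that each complete tuple is seen only through its distances to one adaptively chosen anchor. For large $d$, the number of tuples needed to impute within $\varepsilon\le1/16$ of the best 1-Lipschitz rule is

$$(1/\varepsilon)^{\Theta(d\,2^d)}.$$

Reading the values takes only $(1/\varepsilon)^{O(d)}$ tuples. The results are (1) the lower bound, on specially constructed finite domains; (2) a matching upper bound, attained by maximizing a distance likelihood, with no claim on running time; and (3) a doubly exponential lower bound for up to $cd$ joint anchors, where $c$ is a small constant and $d$ is the dimension of the distribution rather than of its domain. We also show that the optimal Hölder exponent with which ball masses control the Wasserstein distance in dimension $d$ is $\Theta(2^{-d}/d)$.

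**KEYWORDS:** Data Imputation; Distance Likelihood; Sample Complexity; Metric Spaces

## 1 INTRODUCTION

Numbers, categories and strings have little in common beyond a notion of distance. Song and Sun [14] therefore fit models of attribute distances around each complete tuple, and impute the candidate whose distances are most likely. They analyze how to optimize this likelihood. A prior question is how much data such models need before they reveal what a missing value should be.

### 1.1 Challenges

(1) Distance models may reveal nothing. Davies [4] constructed two different distributions on a compact metric space that give every ball the same mass. His space is infinite-dimensional, so it does not settle the cost in a given finite dimension.

(2) Rates for such inverse problems usually rely on linear structure or regular densities [1, 2]. A general attribute has neither. A bound on covering numbers does not even prevent the mass of a ball from jumping enormously as its radius grows.

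### 1.2 Proposal

We measure the information in distance models by letting an imputer compare each complete tuple with a limited number of anchors. For the lower bound, we arrange the values so that opposite labels cancel in all balls but the smallest.

**Example 1** (after [4]). *A city has two adjacent junctions, each with two dead ends attached. Adjacent places are at distance $1/2$, and other pairs at distance 1. Take two such cities at distance 1, and draw one of the twelve places uniformly. The missing attribute is $+$ at the dead ends of the first city and at the junctions of the second. Elsewhere it is $-$.*

*Imputing by city is correct with probability $2/3$. Yet every ball of radius $1/2$ or 1 contains both labels equally often. Only the singleton balls are unbalanced.*

Nesting such configurations pushes the evidence into ever rarer events. We construct a nesting in dimension $d$ in which each level costs the simple rule only an $O(2^{-d})$ fraction of its advantage. Conversely, we show that disjoint balls capture the data at a rate of order $2^{-d}$ per scale. No nesting can therefore do better.

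### 1.3 Contribution

(1) We prove that one-anchor imputers need $(1/\varepsilon)^{\Omega(d2^d)}$ tuples on some finite domains of dimension $d$ (Theorem 1).

(2) We prove that, for every $\gamma<1/2$, imputers with up to $c_\gamma d$ anchors per tuple need $(1/\varepsilon)^{2^{\gamma d}}$ tuples for some distributions of dimension $d$ (Theorem 2).

(3) We prove a quantitative covering lemma (Lemma 6). It gives a stability inequality whose exponent is optimal up to an absolute constant (Proposition 7).

(4) We show that maximizing a distance likelihood matches the bound in (1), for all missing patterns at once (Theorem 8).

The lower bounds use constructed metrics, and make no claim about a particular one such as edit distance. They also do not cover methods that compare one training tuple with arbitrarily many anchors, or that read the anchors' own values as data. The implementation in [14] can do both. Our results quantify what the distance models themselves supply.

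## 2 INFORMATION IN DISTANCES

Consider a schema $R=(A_1,\dots,A_m)$. Each $\mathrm{dom}(A_p)$ is a separable metric space with distance $\Delta_p\le1$. On any set of attributes, $\Delta$ denotes the maximum of their distances. Complete tuples are drawn independently from an unknown distribution $P$.

Balls $B(a,\rho)$ are closed, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Dimension

For an integer $d\ge1$, a *catalog of dimension $d$* is a sequence of nonempty sets of tuples $C_0,C_1,\dots$ with $|C_j|\le2^{d(j+1)}$. A distribution has *dimension $d$*, with respect to the catalog, if

$$P\{t:\Delta(t,C_j)>2^{-j}\}\le2^{-j}\qquad\text{for all }j\ge0. \tag{1}$$

Allowing a small uncovered mass follows Dudley [7]. If the sets in Formula 1 are empty, we say that the *domain* has dimension $d$. The cube $[0,1]^d$ is an example.

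### 2.2 Imputers and Regret

An incomplete tuple is a fresh draw from $P$ with a fixed set of attributes hidden. Write $X$ for its observed part and $Y$ for its missing part.

A *$k$-anchor imputer* knows the domain, the catalog and $X$. It examines $n$ complete tuples in turn. Before each one, it chooses $k$ anchors in the domain, possibly at random and using all earlier answers. It then receives the distances, on every attribute, from that tuple to these anchors. Finally it outputs $\hat Y$.

One anchor suffices to fit any collection of per-anchor distance models on separate samples. For a binary missing attribute, it also suffices to run nearest-neighbor voting or kernel smoothing, with $X$ as the observed part of every anchor.

The *regret* of an imputer is

$$\mathbb E\,\Delta(\hat Y,Y)-\inf_{h\ 1\text{-Lipschitz}}\mathbb E\,\Delta(h(X),Y).$$

We do not assume that $Y$ depends smoothly on $X$.

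Let $W_1$ be the 1-Wasserstein distance. The loss of a 1-Lipschitz rule is a 2-Lipschitz function of the tuple. Hence a rule that is $\varepsilon$-optimal among such rules under $Q$ satisfies, under $P$,

$$\text{regret}\le4W_1(P,Q)+\varepsilon. \tag{2}$$

If values can be read, we may round the sample to $C_j$ and take its empirical distribution as $Q$. Then $\mathbb EW_1(P,Q)\le2^{1-j}+\sqrt{|C_j|/n}$, so $(C/\varepsilon)^{d+2}$ tuples give regret $\varepsilon$.

## 3 HARDNESS OF IMPUTATION FROM DISTANCES

### 3.1 Problem Statement and Analysis

**Problem 1.** *Find the least number $n_k(d,\varepsilon)$ with the following property. For every domain and catalog of dimension $d$, some $k$-anchor imputer using at most that many tuples has regret at most $\varepsilon$, for every missing pattern and every $P$ satisfying Formula 1.*

**Theorem 1.** *For all sufficiently large $d$ and all $0<\varepsilon\le1/16$,*

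$$n_1(d,\varepsilon)\ge(1/\varepsilon)^{c\,d\,2^d}.$$

*The bound holds on a finite domain of dimension $d$, with one observed attribute and one binary missing attribute.*

**Theorem 2.** *For every $0<\gamma<1/2$ there is $c_\gamma>0$ such that, whenever $1\le k\le c_\gamma d$ and $0<\varepsilon\le1/16$,*

$$n_k(d,\varepsilon)\ge(1/\varepsilon)^{2^{\gamma d}}.$$

*Here the domain is countable, and the uncovered mass in Formula 1 is used.*

All proofs are in Section A.

### 3.2 Screens

A *screen* is a countable metric space $Z$ of diameter at most 1, with absolutely summable signed weights $w$ of total 1. Its *norm* is $\|w\|=\sum_z|w(z)|$.

Given $k$ points of $Z$, consider the image of $w$ under the vector of distances to them. The *$k$-defect* is the supremum, over these points, of the $\ell_1$ distance between this image and the unit mass at $(1,\dots,1)$. With a small defect, all the weight appears to be far away, wherever the anchors are placed.

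As in Example 1, take two copies of $Z$ at mutual distance 1. Let $X=(z,s)$, where $z$ has law $|w|/\|w\|$ and the copy $s$ is uniform on $\{\pm1\}$. Define two distributions by

$$P^\pm:\quad Y=\pm\,s\cdot\operatorname{sign}w(z). \tag{3}$$

The two values of $Y$ are at distance 1.

**Lemma 3.** *Suppose that a screen has norm at most $1/(4\varepsilon)$ and $k$-defect at most $\tau$. Then:*

*(a) $W_1(P^+,P^-)\ge4\varepsilon$.*

*(b) The answers for any $k$ anchors have total variation distance at most $\tau$ under $P^+$ and $P^-$.*

*(c) A $k$-anchor imputer with regret at most $\varepsilon$ under both distributions needs $n\ge2\varepsilon/\tau$ tuples.*

The next screen gives Theorem 1. Its covering numbers grow by a factor $O(b)$ per level, while its norm grows by a factor $1+O(1/b)$. Davies's construction spends about $b^2$ points per level for the same growth in norm, which would only give $2^{d/2}$ in place of $2^d$.

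**Lemma 4.** *For integers $b\ge4$ and $J\ge1$, there is a finite screen with norm at most $e^{14J/b}$ and 1-defect at most $2(2/b)^J$. For every $j\ge0$, it can be covered by $b(32b)^j$ sets of diameter at most $2^{-j}$.*

### 3.3 Several Anchors

For Theorem 2 we nest copies of a weighted graph. Every vertex has a loop, and so belongs to its own neighborhood.

**Lemma 5.** *For every $0<\sigma<1/2$ there is $K$ with the following property. For all integers $k\ge1$ and $\ell_0\ge Kk$, there is a countable graph with loops and absolutely summable vertex weights $w$ such that:*

*(a) The total weight is 1, and the common neighborhood of any $k$ vertices, not necessarily distinct, has weight 0.*

*(b) $\|w\|\le1+K2^{-\sigma\ell_0}$ and $\max|w|\le2^{-\sigma\ell_0/2}$.*

*(c) $\sum_v|w(v)|^{1-\beta}\le2^{\beta\ell_0+1}$, where $\beta=1/(Kk)$.*

For $k\ge2$, no finite graph satisfies (a). Indeed, let $A$ be its adjacency matrix and $W=\operatorname{diag}(w)$. Then $AWA=0$, so $AW$ is nilpotent and has trace 0. The loops make this trace equal to the total weight. Our infinite construction borrows telescoping sums and nearly disjoint blocks from the counterexamples to the approximation property of Banach spaces [8, 15], which overcome the same obstruction.

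## 4 OPTIMAL IMPUTATION VIA DISTANCE LIKELIHOOD

### 4.1 Covering by Disjoint Balls

A distance model gives the masses of balls, but not of their intersections. We therefore cover most of the data by small disjoint balls.

**Lemma 6.** *There is an absolute constant $C_*$ with the following property. Let $0<\varepsilon\le1/2$, and let $q\ge8$ and $J\ge C_*2^q\log(1/\varepsilon)$ be integers. Let $\mu$ be a measure of total mass at most 1 on a finite metric space, in which every point has mass at least $2^{-(q-3)J}$. Let $0<\delta\le2^{-J}/(32q)$.*

*Then there are balls $B(x_i,\rho_i)$, with $\rho_i\le\varepsilon$, that cover all but $\varepsilon$ of the mass and satisfy*

$$\Delta(x_i,x_l)>\rho_i+\rho_l+4\delta\qquad(i\ne l). \tag{4}$$

**Proposition 7.** *For $d\ge1$ and $0<\varepsilon\le1/2$ there is an integer $L=L(d,\varepsilon)\le C2^d\log(1/\varepsilon)$ such that, for every $P$ of dimension $d$ and every distribution $Q$,*

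$$W_1(P,Q)\le6\varepsilon+\sum_{a\in C_L}\ \max_{\rho\in2^{-L}\mathbb N}\big|P(B(a,\rho))-Q(B(a,\rho))\big|. \tag{5}$$

*Consequently,*

$$W_1(P,Q)\le7\Big(\sup_{\text{balls }B}|P(B)-Q(B)|\Big)^{c/(d2^d)}. \tag{6}$$

*For large $d$, Formula 6 fails on finite domains of dimension $d$ if $c$ is replaced by a sufficiently large absolute constant. It fails even if 7 is replaced by any function of $d$.*

### 4.2 Algorithm

Formula 5 places no restriction on $Q$, so we may maximize the likelihood over all distributions. Write $Q_a$ for the law of the rounded distance $\lceil2^L\Delta(t,a)\rceil$ when $t$ has law $Q$.

**Algorithm 1.**

1. Set $L=L(d,\varepsilon)$, $N=|C_L|$ and $s=\lceil2^{L+1}N^2/\varepsilon^2\rceil$.
2. Compare each anchor $a\in C_L$ with $s$ fresh tuples. Record the rounded distances $y_{a1},\dots,y_{as}$.
3. Choose a distribution $\hat Q$ that maximizes $\sum_{a}\sum_{i\le s}\log Q_a(y_{ai})$.
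4. For any missing pattern, impute by a 1-Lipschitz rule that is $\varepsilon$-optimal among such rules under $\hat Q$.

The rounded distances divide the domain into finitely many cells. Step 3 is a concave maximization over their masses, and its maximum is attained. Unlike the Gaussian likelihood of [14], this one makes no assumption on the shape of the distance distributions.

### 4.3 Performance Analysis

**Theorem 8.** *Let $d\ge1$ and $0<\varepsilon\le1/2$. Algorithm 1 uses at most $(1/\varepsilon)^{Cd2^d}$ tuples. For every $P$ of dimension $d$, it has $\mathbb EW_1(P,\hat Q)\le7\varepsilon$, and regret at most $29\varepsilon$ for every missing pattern.*

Running it with $\varepsilon/29$ and applying Theorem 1 gives, for large $d$ and $\varepsilon\le1/16$,

$$\log n_1(d,\varepsilon)=\Theta\big(d\,2^d\log(1/\varepsilon)\big),$$

with absolute implied constants.

## 5 RELATED WORK

*Distance Model-based.* Song and Sun [14] introduce imputation by distance likelihood. They prove that the optimization is NP-hard, and approximate it attribute by attribute. Their guarantees concern the likelihood value, whereas ours concern the imputation error.

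*Identification-based.* Balls do not always determine a measure [4]. They do when a power of the metric has strong negative type [6], and when the metric is directionally limited [18]. Van Delft [17] studies characterizations of this property. Dos Santos et al. [5] prove injectivity for observables built from several anchors. These statements concern exact equality. Formula 6 is a quantitative form that assumes only a covering bound on one of the two distributions.

*Stability-based.* For projections of measures on the Euclidean unit ball of $\mathbb R^d$, Bobkov and Götze [2] obtain the Hölder exponent $2/(d+2)$. Niles-Weed and Shkrob [13] show that it is optimal for $d\ge2$. The corresponding exponent for balls in general metric spaces is exponentially smaller, by Proposition 7. Betken et al. [1] obtain rates from interpoint distances under volume growth and density regularity assumptions.

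*Value-based.* With unrestricted access to the sample, Lipschitz classifiers can be learned in doubling spaces [9], and metric-valued regression admits universally consistent learners [3]. Our lower bounds separate this access from access through a few anchors.

*Techniques.* Cancellation on nested weighted graphs is due to Davies [4]. Balls with thin boundaries are a standard tool for non-doubling measures [16]. Our proof of Lemma 6 combines them with a rising-sun argument and an exponential moment in the manner of John and Nirenberg [10]. Lemma 5 uses symmetrization [12] and polynomial interpolation, in the spirit of approximate inclusion–exclusion [11].

## 6 CONCLUSIONS

One-anchor distance models suffice to compete with Lipschitz imputation on all data of finite dimension. Their worst-case cost is $(1/\varepsilon)^{\Theta(d2^d)}$ tuples, and likelihood maximization attains it. For distributions of dimension $d$, the cost remains doubly exponential with up to $cd$ joint anchors. We do not know whether Theorem 2 holds for $k\ge2$ when the whole domain has dimension $d$, or whether a second anchor can improve $2^d$ to about $2^{d/2}$.

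## A PROOFS

### A.1 Proof of Lemma 3

(a) The indicator of $Y=s$ is 1-Lipschitz. Its expectation under $P^\pm$ is $(1\pm1/\|w\|)/2$. Hence $W_1\ge1/\|w\|\ge4\varepsilon$.

(b) Fix the anchors. The answer is a function of $Y$ and of the vector $v$ of distances on the observed attribute. Let $\nu_s$ be the image of $w$ under $v$ on copy $s$. Anchors in the other copy are at constant distance 1, so both $\nu_+$ and $\nu_-$ are within $\tau$ of the unit mass at $(1,\dots,1)$. By Formula 3,

$$P^+(v,y)-P^-(v,y)=y\,\frac{\nu_+(v)-\nu_-(v)}{2\|w\|}.$$

The total variation distance is thus at most $\tau/\|w\|\le\tau$.

(c) The law of $X$ is the same under both distributions. Couple two runs with the same $X$ and the same internal randomness. By (b), all answers agree with probability at least $1-n\tau$. The true values of $Y$ are opposite, so the two error probabilities sum to at least $1-n\tau$.

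Under $P^\pm$, the 1-Lipschitz rule $h(z,s)=\pm s$ has error at most $1/2-2\varepsilon$. One of the two regrets is therefore at least $2\varepsilon-n\tau/2$. ∎

### A.2 Proof of Lemma 4

Put $h_j=2^{-j}$. For $i=J,J-1,\dots,0$, we build a finite weighted space $(Z_i,w_i)$ of diameter at most $h_i$, with distinct points at distance at least $h_J$. It will have the following property.

> $(*)$ For every $o\in Z_i$, the image of $w_i$ under $\max(\Delta(o,\cdot),h_J)$ is the unit mass at $h_i$.

The space $Z_J$ is one point of weight 1. Now let $i<J$.

**Skeleton.** Take a complete $b$-ary tree with its root at depth $i$ and its leaves at depth $J+1$. An internal node $v$ at depth $j$ has height $h_v=h_j$, and leaves have height 0. The length of an edge is the difference of the heights of its ends.

Give each non-root internal node $v$ a *twin* $v^+$. Join it to $v$, and to the parent $p$ of $v$, by edges of length $h_v$. Take the shortest-path metric. Then raise each distance $\Delta(v^+,p)$ to $2h_v$, leaving all other distances unchanged. The result is still a metric, because $v^+$ and $p$ are each at least $h_v$ from every other point. Finally, cap all distances at $h_i$.

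For a node $v$ at depth $j$, put $S_v=b^{i-j}$. Assign weight $S_v$ to a leaf $v$, weight $-S_v/b$ to an internal node $v$, and weight $S_v/b$ to its twin. Thus the leaves below $v$ have total weight $S_v$, and the parent of $v$ has weight $-S_v$. The total weight is $1-1/b$.

**Substitution.** A *double star* has two adjacent centers of weight $-3/2$, each with four pendant vertices of weight $1/2$. Its total weight is 1, its norm is 7, and every closed neighborhood has weight $-1$.

Replace each twin at depth $j$ by a copy of $Z_j$. Replace each internal node at depth $j<J$ by ten copies of $Z_{j+1}$, arranged as a double star. Adjacent copies are at distance $h_j/2$, and other copies at distance $h_j$. New points inherit all outside distances, and weights are multiplied.

Each inserted set has diameter at most twice the distance from the replaced point to its nearest neighbor. The triangle inequality is therefore preserved. Multiplying all weights by $b/(b-1)$ defines $(Z_i,w_i)$.

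**Verification of $(*)$.** The total weight is 1, so it suffices to show cancellation at each distance below $h_i$. We ignore the final normalization, and read distance 0 as $h_J$. By induction, a copy of $Z_j$ that contains $o$ acts as its total weight placed at distance $h_j$.

Let $o$ come from the skeleton point $x$, where $x$ is a node $v$ or its twin. Two kinds of groups cancel at once.

- Let $z$ be an internal node that is neither $v$ nor an ancestor of $v$. Then $z$ and $z^+$ have opposite weights. They are equally far from $x$, unless $x$ is their parent.
- Let $u$ be a non-root proper ancestor of $v$. Consider the leaves below $u$ outside the branch containing $v$, the twin $u^+$, and the parent of $u$. Before capping, all are at distance $2h_u-h_v$. Their weights sum to $(S_u-S_u/b)+S_u/b-S_u=0$.

If the proper ancestor $u$ is the root, the corresponding leaves are at distance $h_i$. The table lists all remaining contributions, and each row sums to zero.

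| Observer $x$ | Distance | Contributions |
|---|---|---|
| leaf $v$ | $h_J$ | itself $S_v$; parent $-S_v$ |
| twin $v^+$ | $h_v$ | own copy $S_v/b$; node $v$, $-S_v/b$ |
| twin $v^+$ | $2h_v$ | leaves $S_v$; parent $-S_v$ |
| $v$ at depth $J$ | $h_J$ | itself $-S_v/b$; twin $S_v/b$; leaves $S_v$; parent $-S_v$ |
| $v$ at depth $<J$ | $h_v/2$ | own double star $S_v/b$; children $-S_v/b$ |
| $v$ at depth $<J$ | $h_v$ | own double star $-2S_v/b$; children's twins $S_v/b$; twin $S_v/b$; leaves $S_v$; parent $-S_v$ |

For the root, the last row is not needed, since $h_v=h_i$. This proves $(*)$.

**Norm.** Put $V_i=\|w_i\|$. At each depth, the internal nodes have total absolute weight $1/b$, as do the twins. Hence, for $i<J$,

$$V_i=\frac{b+1+8\sum_{j=i+1}^JV_j}{b-1}.$$

This gives $V_{J-1}=1+10/(b-1)$, and $V_i=(1+8/(b-1))V_{i+1}$ for $i<J-1$. Thus $V_0\le e^{14J/b}$.

**Defect.** A copy inserted at depth $j$ is $Z_j$ or $Z_{j+1}$. Its weights are scaled by a factor of absolute value at most $2b^{i-j-1}\le(2/b)^{j+1-i}$. Leaves and internal nodes at depth $J$ have absolute weight at most $2b^{i-J-1}$. By induction, $\max|w_i|\le(2/b)^{J-i}$. The functions $\Delta(o,\cdot)$ and $\max(\Delta(o,\cdot),h_J)$ differ only at $o$. So $Z_0$ has 1-defect at most $2(2/b)^J$.

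**Covering.** Fix $l\le J$. We cover $Z_i$ by $N_i$ sets of diameter at most $h_l$, with $N_i=1$ for $i\ge l$. For $i<l$, use one set for each subtree rooted at depth $l+1$, including its twins. Cover the remaining copies recursively. Then

$$N_i\le b^{l+1-i}+10N_{i+1}+\sum_{j=i+1}^{l}b^{j-i}(10N_{j+1}+N_j).$$

Since $1/32+10/(32b)+11/31<1$, induction gives $N_i\le b(32b)^{l-i}$. For $l=J$ all the sets are singletons, which also handles every finer scale. ∎

### A.3 Proof of Theorem 1

Apply Lemma 4 with $b=2^{d-5}$ and $J=\lfloor(b/14)\ln(1/(4\varepsilon))\rfloor$. The norm is at most $1/(4\varepsilon)$.

There are four choices of $(s,Y)$. The tuple domain of Formula 3 is therefore covered by $4b(32b)^j\le2^{d(j+1)}$ sets of diameter at most $2^{-j}$, so it has dimension $d$.

For large $d$ and $\varepsilon\le1/16$, we have $J\ge(b/56)\ln(1/\varepsilon)$. The defect is then at most

$$2\cdot2^{-(d-6)J}\le\varepsilon^{cd2^d}. \tag{7}$$

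Lemma 3(c) completes the proof. ∎

### A.4 Proof of Lemma 5

Fix $\sigma'\in(\sigma,1/2)$. Throughout, $K$ is sufficiently large in terms of $\sigma$ and $\sigma'$.

**Blocks.** For $\ell\ge\ell_0$, take disjoint sets $I_\ell$ of $2^\ell$ *sites*. A site in $I_\ell$ has charge $(-1)^{\ell-\ell_0}$. A *dipole of level $\ell$* consists of a site of $I_\ell$ and a site of $I_{\ell+1}$, so it has charge 0.

By cyclic shifts, partition these dipoles into $2^{\ell+1}$ matchings of size $2^\ell$. Cut each matching, independently and uniformly at random, into *blocks* of $M_\ell=2^{\lfloor\sigma'\ell\rfloor}$ dipoles.

Let $r=\lceil5/(1-2\sigma')\rceil$. Consider a block of level $\ell$ and a block from another matching of level $\ell$ or $\ell+1$. The probability that at least $r$ dipoles of the first touch sites of the second is at most

$$(2M_{\ell+1}M_\ell2^{-\ell})^r\le4^r2^{-5\ell}.$$

There are at most $20\cdot16^\ell$ such pairs. All other pairs of distinct blocks are disjoint. By a union bound over $\ell\ge\ell_0$, we can fix the blocks so that any two share at most $2r$ sites.

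**Graph.** A vertex is a set consisting of one positive site and any subcollection of the dipoles of one block. The positive site must lie outside the two site sets of that block. Let $\langle S,S'\rangle$ be the total charge of $S\cap S'$, and join $S$ to $S'$ if it is nonzero. Since $\langle S,S\rangle=1$, every vertex has a loop.

We have $|\langle S,S'\rangle|\le2r+2$. The two extra sites contribute at most 2. The dipoles contribute 0 if they come from one block, and at most $2r$ in absolute value otherwise. Adjacency to a fixed vertex is therefore a polynomial of degree $4r+4$ in the site indicators, and it vanishes at the empty set.

Put $D=(4r+4)k$. To prove (a), it suffices to construct $w$ such that

$$\sum_Sw(S)F(S)=F(\emptyset) \tag{8}$$

for every polynomial $F$ of degree at most $D$ in finitely many site indicators.

**Adding one dipole.** Fix a block of level $\ell$ and an admissible extra site $z$. Let $p(t)$ be the mean of $F$ on the union of $\{z\}$ and $t$ random distinct dipoles of the block. Any $i$ given dipoles are all chosen with probability $\binom ti/\binom{M_\ell}i$. So $p$ is a polynomial of degree at most $D$.

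Interpolate $p$ at $0,g,\dots,Dg$, where $g=\lfloor M_\ell/D\rfloor\ge1$. For $i\ge1$, the Lagrange coefficient of $p(ig)$ in $p(1)$ has absolute value at most $\binom Di/(ig)$. The coefficients sum to 1. Thus $p(1)-p(0)$ is the integral of $F$ against a signed measure on vertices, independent of $F$, of norm at most

$$2^{D+1}/g\le2^{2D+2}/M_\ell.$$

**Telescoping.** Let $z_\ell$ be independent uniform sites of $I_\ell$, and let $\ell-\ell_0$ be even. A uniform dipole of a uniform block is a uniform dipole of its level. Averaging the previous construction over blocks and extra sites therefore represents both

$$\mathbb EF(\{z_\ell,z_{\ell+1},z_{\ell+2}\})-\mathbb EF(\{z_\ell\})\quad\text{and}\quad\mathbb EF(\{z_\ell,z_{\ell+1},z_{\ell+2}\})-\mathbb EF(\{z_{\ell+2}\}).$$

Subtracting the second from the first gives a finitely supported signed measure $\xi_\ell$ with

$$\int F\,d\xi_\ell=\mathbb EF(\{z_{\ell+2}\})-\mathbb EF(\{z_\ell\}),\qquad\|\xi_\ell\|\le2^{2D+3}/M_\ell\le2^{-\sigma\ell}.$$

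Only $7\cdot2^\ell$ sites occur in $\xi_\ell$, so at most $2^{2\ell D}$ monomials matter. Replace $\xi_\ell$ by a basic optimal solution of the linear program that minimizes the norm, on the same support, subject to these moments. It then has at most $2^{2\ell D}$ atoms.

Let $w$ be the uniform distribution on the singletons of $I_{\ell_0}$, plus $\sum\xi_\ell$. Since $\mathbb EF(\{z_\ell\})=F(\emptyset)$ for large $\ell$, the sum telescopes to Formula 8. This proves (a). Summing the norms of the $\xi_\ell$ proves (b).

For (c), we may assume $\beta\le\sigma/(8D)$. Subadditivity and Hölder's inequality give

$$\sum_v|w(v)|^{1-\beta}\le2^{\beta\ell_0}+\sum_{\ell\ge\ell_0}2^{2\ell D\beta}\,2^{-\sigma\ell(1-\beta)}\le2^{\beta\ell_0}+\sum_{\ell\ge\ell_0}2^{-\sigma\ell/4}\le2^{\beta\ell_0+1}.$$

This proves (c). ∎

### A.5 Proof of Theorem 2

Fix $\sigma\in(\gamma,1/2)$ and put $\ell_0=\lceil\gamma d/\sigma\rceil$. For small $c_\gamma$, the hypothesis $1\le k\le c_\gamma d$ makes $d$ large, and gives $\ell_0\ge Kk$ and $d\ge\ell_0+2Kk$. Take the graph of Lemma 5, and set

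$$J=\lfloor K^{-1}2^{\sigma\ell_0}\ln(1/(4\varepsilon))\rfloor.$$

Let $Z$ consist of the sequences of $J$ vertices, with product weights. Its norm is at most $1/(4\varepsilon)$.

If two sequences first differ at position $j$, let their distance be $2^{-j}$ when those two vertices are adjacent, and $2^{1-j}$ otherwise. To check the triangle inequality, consider the first position where three sequences do not all agree. Either their three distances are within a factor 2 of one another, or the two largest are equal.

**Defect.** For $1\le j\le J$, a ball of radius $2^{-j}$ fixes the first $j-1$ vertices and restricts the next one to a neighborhood. Intersect between 1 and $k$ such balls, and let $j$ be the largest index among them. If the intersection is nonempty, it fixes a prefix and restricts position $j$ to a common neighborhood. Its weight is 0 by Lemma 5(a).

Hence, if distance 0 is read as $2^{-J}$, the image of the weights under the distance vector is the unit mass at $(1,\dots,1)$. That change affects at most $k$ points. The $k$-defect is therefore at most $2k\,2^{-\sigma\ell_0J/2}$.

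**Dimension.** Given $j$, keep the prefixes of length $\min(j,J)$ that have probability at least $2^{-dj}$ under the normalized absolute weights. There are at most $2^{dj}$ of them, and each defines a set of diameter at most $2^{-j}$. Since $\|w\|\ge1$, Lemma 5(c) bounds the total probability of the others by

$$2^{-\beta dj}\big(2^{\beta\ell_0+1}\big)^j\le2^{-j}.$$

Taking all four choices of $(s,Y)$ gives one catalog of dimension $d$ for both $P^+$ and $P^-$.

Lemma 3(c) now yields $n\ge(\varepsilon/k)\,2^{\sigma\ell_0J/2}$. We have $J\ge2^{\gamma d}\ln(1/\varepsilon)/(4K)$ and $\sigma\ell_0\ge\gamma d$. For large $d$, the bound is at least $(1/\varepsilon)^{2^{\gamma d}}$. ∎

### A.6 Proof of Lemma 6

Call $B(x,\rho)$ *$\theta$-thin* if

$$\mu(B(x,\rho'))\le(\rho'/\rho)^\theta\mu(B(x,\rho))\qquad\text{for }\rho\le\rho'\le4\rho.$$

For $1\le j\le J$, let $d_j(x)$ be the least integer $\theta\ge1$ such that some ball $B(x,2^{-u})$ with $u\in[j-1,j+2]$ is $\theta$-thin. It exists because the space is finite.

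**Step 1: thin balls are frequent.** Fix $x$, and put $f(u)=-\log\mu(B(x,2^{-u}))$. This function is nonnegative and nondecreasing. Let $\Phi$ be continuous, zero on $(-\infty,0]$, and of slope $d_j(x)-1$ on $[j-1,j]$.

Take $u\in(j-1,j]$, and let $\theta$ be the largest slope of $\Phi$ on $[j-3,j]$. If $\theta\ge1$, then $\theta=d_l(x)-1$ for some $l$ with $u\in[l-1,l+2]$. So $B(x,2^{-u})$ is not $\theta$-thin, and some $u'\in[u-2,u)$ satisfies

$$f(u)-f(u')\ge\theta(u-u')\ge\Phi(u)-\Phi(u').$$

If $\theta=0$, every such $u'$ satisfies this inequality.

Consider the set of $u\in[-2,J]$ with $(f-\Phi)(u)\le(f-\Phi)(J)$. It contains its infimum, because $f$ is nondecreasing and $\Phi$ is continuous. By the previous paragraph, this infimum is at most 0, where $f-\Phi\ge0$. Hence $\Phi(J)\le f(J)\le(q-3)J$. Equivalently, $\sum_{j\le J}(q-d_j(x))\ge2J$.

Discard the levels $j<\log(1/\varepsilon)+1$. Divide the rest into *bands* of $q$ consecutive levels, discarding an incomplete last band. Each discarded term is at most $q$. For large $C_*$, we obtain

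$$\sum_{j\text{ in a band}}(q-d_j(x))_+\ge J. \tag{9}$$

**Step 2: thresholds.** Formula 9 may come from many moderately thin balls, or from a few very thin ones. Random thresholds handle both cases.

For each band, independently toss a fair coin and draw an integer $T\ge0$ with $\Pr(T=t)=(1-2^{-1/2})2^{-t/2}$. Toss one extra coin before the first band. *Use* a band if its coin shows heads, the preceding coin shows tails, and $T<q$. For a level $j$ in a used band, set

$$\theta_j=q-T,\qquad\alpha_j=2^{T/2-q},\qquad G_j=\{x:d_j(x)\le\theta_j\}.$$

At all other levels, set $\alpha_j=0$ and $G_j=\emptyset$. Note that $\alpha_j\le2^{-q/2}$.

Put $V(x)=\sum_j\alpha_j\mathbf 1[x\in G_j]$. A level in a band contributes at least $2^{-q}(q-d_j(x))_+/16$ to its mean. Each band contributes at most $q2^{-q/2}\le1/2$ to $V(x)$, and bands of the same parity contribute independently.

Let $h=2^{-q}J/64$. By Formula 9, one parity has total mean at least $2h$. The Chernoff bound gives $\Pr(V(x)<h)\le e^{-h/4}$. We can therefore fix an outcome with

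$$\mu\{V<h\}\le e^{-h/4}. \tag{10}$$

Used bands are separated by at least $q$ levels. If $i,j$ are used levels with $j\ge i-3$, then they lie in one band or $j>i+q$. In both cases,

$$\alpha_j2^{\theta_i}\le2^{(j-i)_+/2}. \tag{11}$$

**Step 3: selection.** For each $j$ and $x\in G_j$, choose a $\theta_j$-thin ball around $x$ with radius in $[2^{-j-2},2^{1-j}]$. Call it a candidate of level $j$. Its radius is at most $\varepsilon$.

Scan the candidates by nonincreasing radius. Keep each one that satisfies Formula 4 with all balls already kept. The kept balls are disjoint. Let $i(y)$ be the level of the kept ball containing $y$, and put $i(y)=J$ if there is none.

**Step 4: the uncovered mass.** Define

$$\phi_j(y)=\big(1-8q2^j\Delta(y,G_j)\big)_+,\qquad H_j=\sum_{l\le j}\alpha_l\phi_l,$$

with $\phi_j=0$ when $G_j$ is empty. Then $H_J\ge V$. For $0<\lambda\le1/200$, put

$$M=\int e^{\lambda H_{i(y)}(y)}\,d\mu(y).$$

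Telescoping gives

$$M\le1+\lambda\int\sum_{j\le i(y)}\alpha_j\phi_j(y)e^{\lambda H_j(y)}\,d\mu(y). \tag{12}$$

We charge each nonzero term of Formula 12 to a kept ball. If $\phi_j(y)>0$, some candidate $B(x,\rho)$ of level $j$ has $\Delta(x,y)\le\rho/(2q)$. It was either kept or rejected. In both cases, some kept ball $B=B(x',\rho')$ has $\rho'\ge\rho$ and $\Delta(x,x')\le\rho+\rho'+4\delta$.

Charge $(y,j)$ to $B$, and let $i$ be the level of $B$. Then $j\ge i-3$. Since $4\delta\le\rho/(2q)$, we also have

$$\Delta(y,x')\le\rho'+\eta,\qquad\text{where }\eta=\min\big((1+1/q)\rho',\,2^{2-j}\big).$$

By convexity, $(1+t)^\theta-1\le t(2+1/q)^\theta\le2t\,2^\theta$ for $0\le t\le1+1/q$ and $1\le\theta\le q$. Thinness and $\eta/\rho'\le2^{i-j+4}$ therefore give

$$\mu\big(B(x',\rho'+\eta)\setminus B\big)\le2^{i-j+5}\,2^{\theta_i}\mu(B). \tag{13}$$

The ball $B(x',3\rho')$ contains $y$ and has diameter at most $12\cdot2^{-i}$. On it, $H_i$ varies by at most

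$$\sum_{l\le i}2^{-q/2}\cdot8q2^l\cdot12\cdot2^{-i}\le96.$$

Also $H_j\le H_i+(j-i)_+/16$. Writing $M_B=\int_Be^{\lambda H_i}\,d\mu$, we obtain

$$e^{\lambda H_j(y)}\le2\cdot2^{(j-i)_+/4}\,M_B/\mu(B). \tag{14}$$

By Formulas 11, 13 and 14, the terms charged to $B$ with $y\notin B$ total at most

$$64\sum_{j\ge i-3}2^{i-j}\,2^{3(j-i)_+/4}\,M_B\le1400\,M_B.$$

If $y\in B$, then $i(y)=i$, so $i-3\le j\le i$. These terms total at most $4M_B$.

The kept balls are disjoint, so $\sum_BM_B\le M$. Formula 12 becomes $M\le1+1404\lambda M$. Taking $\lambda=1/3000$ gives $M\le2$.

By Markov's inequality and Formula 10, the uncovered mass is at most $2e^{-\lambda h}+e^{-h/4}$. Since $h\ge C_*\log(1/\varepsilon)/64$, this is at most $\varepsilon$ for large $C_*$. ∎

### A.7 Proof of Proposition 7

Set

$$q=d+8,\qquad J=\lceil C_*2^q\log(1/\varepsilon)\rceil,\qquad L=J+\lceil\log(32q)\rceil,\qquad\delta=2^{-L}.$$

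Then $|C_L|\le2^{(d+1)J}$. Move each tuple within $\delta$ of $C_L$ to a nearest member of $C_L$, and discard the other tuples. Next discard the atoms of mass below $2^{-(d+5)J}$. The total discarded mass is at most $2^{-L}+2^{-4J}\le\varepsilon$.

Apply Lemma 6 to the remaining measure. Enlarge each radius $\rho_i$ to a multiple of $\delta$ in $[\rho_i+\delta,\rho_i+2\delta]$. By Formula 4, the resulting balls $B_i$ are disjoint in the whole domain. They have distinct centers in $C_L$, radii at most $2\varepsilon$, and total $P$-mass at least $1-2\varepsilon$.

Couple the mass $\min(P(B_i),Q(B_i))$ inside each $B_i$, and couple the rest arbitrarily. This gives

$$W_1(P,Q)\le4\varepsilon+2\varepsilon+\sum_i|P(B_i)-Q(B_i)|,$$

which proves Formula 5.

Let $\tau$ be the supremum in Formula 6. We have shown $W_1\le6\varepsilon+\varepsilon^{-Cd2^d}\tau$. Choose $\varepsilon=\tau^{1/(Cd2^d+1)}$ to get $W_1\le7\varepsilon$. This bound is trivial if $\varepsilon>1/2$, and the case $\tau=0$ follows by letting $\varepsilon\to0$.

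Finally, take the pairs $P^\pm$ of Section A.3. By Lemma 3 and Formula 7, they have $W_1\ge4\varepsilon$, while their ball masses differ by at most $\varepsilon^{cd2^d}$. Letting $\varepsilon\to0$ rules out every exponent above $1/(cd2^d)$. ∎

### A.8 Proof of Theorem 8

Let $\hat P_a$ be the empirical law of $y_{a1},\dots,y_{as}$. Since $\hat Q$ maximizes the likelihood,

$$\sum_a\mathrm{KL}(\hat P_a\|\hat Q_a)\le\sum_a\mathrm{KL}(\hat P_a\|P_a),$$

where divergences are in natural units. A rounded distance takes at most $2^L+1$ values. Bounding each divergence by the $\chi^2$ divergence shows that the right side has expectation at most $N2^L/s$.

The triangle, Pinsker and Cauchy–Schwarz inequalities now give

$$\mathbb E\sum_a\mathrm{TV}(P_a,\hat Q_a)\le N\sqrt{2^{L+1}/s}\le\varepsilon.$$

Each ball in Formula 5 is determined by a rounded distance, so $\mathbb EW_1(P,\hat Q)\le7\varepsilon$. Formula 2 bounds the regret by $29\varepsilon$.

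Finally, $N\le2^{d(L+1)}$ and $L\le C2^d\log(1/\varepsilon)$. The number of tuples is thus $Ns\le(1/\varepsilon)^{Cd2^d}$. ∎
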